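# A Second-Moment Proof of the Error Decay Bound for Dictionary Fine-Tuning from Compressive Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Aghagolzadeh and Radha analyzed JEDI, an algorithm that fine-tunes a dictionary from $m$ random measurements of each of $N$ image blocks. Their main result says that the true recovery error decays at the rate available with complete measurements, up to a penalty of order $N^{-1/2}$. Their argument relies on the matrix Chernoff inequality and a concentration theorem for block-diagonal matrices. We obtain the bound from one variance computation and Markov's inequality. The penalty is explicit, has order $(mN)^{-1/2}$, and is uniform over all dictionaries. The proof also covers random pixel sampling, and a short supplement gives exponential tails for Gaussian sampling. Like the original analysis, ours holds the sparse coefficients fixed. We show by example that the bound is false without this hypothesis.**

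***Index Terms*—Blind compressed sensing; dictionary learning; subspace embedding.**

## I. Introduction

In block compressed sensing, an image is cut into blocks $x_1,\dots,x_N\in\mathbb R^n$, and only the vectors $y_j=\Phi_jx_j\in\mathbb R^m$ are recorded. Each block is estimated by $D\alpha_j$, where $D\in\mathbb R^{n\times p}$ is a dictionary and $\alpha_j$ is sparse. Adjusting $D$ improves the fit to the measurements. The question is whether it also improves the fit to the image.

Aghagolzadeh and Radha [1] studied this question for their algorithm, Joint Estimation of Dictionary and Image (JEDI). Their main result [1, Eq. (62)] bounds the true error $h_t$ after iteration $t$. With any fixed probability close to one,

$$h_t\le\big(\gamma q_t+O(N^{-1/2})\big)\,h_{t-1},$$

where $\gamma q_t$ is the rate guaranteed under complete measurements. This paper gives a short proof from first principles.

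### A. Prior art

*1) Dictionary fine-tuning:* To our knowledge, the only earlier derivation of the bound is that of [1], which builds on [2]. It uses two separate probabilistic tools. The concentration theorem of Park *et al.* [3] compares the values of the measured and true error functions [1, Theorem 7]. The matrix Chernoff inequality [4] compares their condition numbers. The estimates are then merged by first-order approximations. Second-moment estimates for the compressive update of a single atom appear in [5].

*2) Sketched least squares:* Our tools come from this area. Preserving the span of the design matrix and the response is an idea of Sarlós [6]. Proving such an embedding by a second moment is due to Nelson and Nguyễn [7] and Meng and Mahoney [8]. That embeddings control conditioning is the basis of randomized preconditioning [9]. Srinivasa *et al.* [10] obtain block-diagonal Gaussian embeddings from deeper results on chaos processes, using a block coherence similar to ours.

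### B. Our contributions

*1) A simpler proof:* All residuals, and all differences of residuals, lie in one subspace of dimension at most $np+1$. Preserving norms on that subspace controls both the values and the curvature of the error function. A single variance computation therefore replaces both concentration theorems, and the random Hessian needs no analysis of its own. Lemmas 2 and 3 contain the whole argument.

*2) A wider conclusion:* The bound is an exact inequality and allows dictionaries that depend on the measurements. Its entire penalty is $O((mN)^{-1/2})$. It also covers inpainting, which [1] treats only experimentally. To obtain exponential tails, we prove [1, Theorem 7] with an explicit constant by a classical calculation, for which we claim no novelty.

*3) The limits of the statement:* The analysis in [1] treats the coefficients as fixed, although JEDI computes them from the measurements. We prove the theorem in that same model. We do not prove it for coefficients fitted to the same measurements, because that statement is false. Our constants are also polynomial in the dimensions, and we show that the smaller constant displayed in [1, Eq. (45)] cannot hold.

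### C. Paper organization

Section II sets up the iteration and the model. Section III states and proves the theorem. Section IV gives the two counterexamples, and Section V concludes.

### D. Notation

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\mathrm{Tr}(A^TB)$. The symbol $\otimes$ is the Kronecker product, and $\mathrm{vec}$ stacks columns. Let $X=[x_1,\dots,x_N]$. For $E=[e_1,\dots,e_N]\in\mathbb R^{n\times N}$, let

$$\Phi(E):=[\Phi_1e_1,\dots,\Phi_Ne_N].$$

## II. Problem Statement

### A. Overview of the JEDI iteration

Let $A_t\in\mathbb R^{p\times N}$ hold the coefficients used in iteration $t$. Its columns are called $\alpha_j^{(t-1)}$ in [1]. The *oracle* and *projected* error functions are

$$h_t(D):=\|X-DA_t\|_F^2,\qquad g_t(D):=\|\Phi(X-DA_t)\|_F^2. \tag{1}$$

We omit the common factor $1/(nN)$ used in [1], and write $h_t:=h_t(D^{(t)})$.

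The iteration analyzed in [1, Sec. III] has two steps. Let $\sigma_j$ be the norm of the current measured residual of block $j$, and let $\gamma\in(0,1]$. The coding step takes column $j$ of $A_t$ to be

$$\arg\min_\alpha\|\alpha\|_1\quad\text{s.t.}\quad\|y_j-\Phi_jD^{(t-1)}\alpha\|_2\le\gamma\sigma_j. \tag{2}$$

The only property of this step used in [1] is

$$g_t(D^{(t-1)})\le\gamma\,g_{t-1}(D^{(t-1)}). \tag{3}$$

The dictionary step is

$$D^{(t)}=D^{(t-1)}-\mu\nabla g_t(D^{(t-1)}). \tag{4}$$

Here $\mu$ is either found by exact line search or set to $1/\lambda_{\max}(H_t)$, where $H_t$ is the Hessian of $g_t$.

### B. The measurement matrices

We assume that the $\Phi_j$ are independent and satisfy

$$\mathbb E\,\Phi_j^T\Phi_j=I_n,\qquad \mathbb E\|\Phi_j^T\Phi_j-I_n\|_F^2\le v. \tag{5}$$

Both sampling schemes of [1] qualify.

- *Gaussian sampling.* The entries of $\Phi_j$ are i.i.d. $\mathcal N(0,1/m)$. The entries of $\Phi_j^T\Phi_j$ have variance $2/m$ on the diagonal and $1/m$ off it, so $v=n(n+1)/m$.
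- *Pixel sampling.* The matrix $\Phi_j$ selects a uniformly random set of $m$ pixels and scales them by $\sqrt{n/m}$. Then $v=m(n/m-1)^2+(n-m)=n(n-m)/m$.

### C. Assumptions on the data

As in [1, Eqs. (20)–(21)], the image and the coefficient matrices are fixed. By conditioning, they may also be random and independent of the $\Phi_j$. Each coefficient matrix has full row rank, as [1, Eq. (45)] requires.

For such a matrix $A=[\alpha_1,\dots,\alpha_N]$, let $D^*=XA^T(AA^T)^{-1}$ be the least-squares dictionary. Its residual $R=X-D^*A$ has columns $r_j$ and satisfies $RA^T=0$. Define the block leverages

$$\tau_j:=\alpha_j^T(AA^T)^{-1}\alpha_j+\frac{\|r_j\|_2^2}{\|R\|_F^2},\qquad \tau(A):=\max_j\tau_j, \tag{6}$$

omitting the second term if $R=0$. Taking a trace shows that $\sum_j\tau_j\le p+1$.

The order estimates in [1] rest on three conditions:

- $\|\alpha_j\|_2^2\le n$ [1, Eq. (42)].
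- The least eigenvalue of $\bar H=\frac{2}{nN}AA^T\otimes I_n$ is bounded away from zero [1, Eq. (45)].
- The ratio $\eta$ of the smallest to the largest squared block error is bounded away from zero [1, Eq. (54)].

We need the last condition only at $D^*$. Substitution in (6) gives

$$\tau(A)\le\frac1N\left(\frac{2}{\lambda_{\min}(\bar H)}+\frac1\eta\right)=O(N^{-1}). \tag{7}$$

## III. Mathematical Analysis

### A. Preliminaries and main result

Let $\bar\kappa_t$ be the condition number of $A_tA_t^T$, which is also that of the oracle Hessian. Put

$$\beta_t:=\frac{\min_Dh_t(D)}{h_t(D^{(t-1)})},\qquad q_t:=1-\frac{1-\beta_t}{\bar\kappa_t},$$

with $\beta_t=1$ if its denominator vanishes. Both numbers lie in $[0,1]$.

**Theorem 1.** *Fix $X$, $A_{t-1}$, $A_t$ and $\epsilon\in(0,1)$. Let $\tau=\max\{\tau(A_{t-1}),\tau(A_t)\}$ and*

$$P(\epsilon)=\frac{v(p+1)\tau}{\epsilon^2}. \tag{8}$$

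*With probability at least $1-2P(\epsilon)$, simultaneously for all $D^{(t-1)}$ satisfying (3), the update (4) obeys*

$$h_t\le\gamma\left[q_t+\frac{2\epsilon}{1-\epsilon}\left(1+\frac{\beta_t}{\bar\kappa_t}\right)\right]h_{t-1}. \tag{9}$$

*For Gaussian sampling, the same holds with*

$$P(\epsilon)=2\cdot9^{np+1}\exp\left(-\frac{m\epsilon^2}{32\tau}\right). \tag{10}$$

Replacing $2\epsilon/(1-\epsilon)$ by its first-order approximation $2\epsilon$ turns (9) into exactly [1, Eq. (62)], with both deviation parameters $\epsilon_N,\delta_N$ of that paper equal to $\epsilon$.

The proof concerns the subspace

$$V(A):=\{cX-DA:\ c\in\mathbb R,\ D\in\mathbb R^{n\times p}\}.$$

We say that $\Phi$ is an *$\epsilon$-embedding* of $V(A)$ if

$$(1-\epsilon)\|E\|_F^2\le\|\Phi(E)\|_F^2\le(1+\epsilon)\|E\|_F^2\qquad\text{for all }E\in V(A). \tag{11}$$

We first show that (11) implies (9), and then bound the probability that (11) fails.

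### B. Decay rate of $h_t$ under an embedding

The next lemma combines (11) with the textbook estimate for gradient descent [11, Sec. 9.3], which we derive along the way.

**Lemma 2.** *If $\Phi$ is an $\epsilon$-embedding of $V(A_{t-1})$ and of $V(A_t)$, then (3) and (4) imply (9).*

*Proof:* Write $D=D^{(t-1)}$, $G=-\frac12\nabla g_t(D)$ and $\rho=(1+\epsilon)/(1-\epsilon)$. Let $\lambda\le\Lambda$ be the extreme eigenvalues of $A_tA_t^T$, and let $D^*$ minimize $h_t(\cdot)$. For every $\Delta$,

$$g_t(D+\Delta)=g_t(D)-2\langle G,\Delta\rangle+\|\Phi(\Delta A_t)\|_F^2.$$

Since $\Delta A_t\in V(A_t)$, the last term lies between $(1-\epsilon)\lambda\|\Delta\|_F^2$ and $(1+\epsilon)\Lambda\|\Delta\|_F^2$.

The fixed step is $\Delta=G/L$, where $L=\lambda_{\max}(H_t)/2\le(1+\epsilon)\Lambda$, and line search does at least as well. This gives the first inequality below. Completing the square in the lower bound gives the second:

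$$g_t(D^{(t)})\le g_t(D)-\frac{\|G\|_F^2}{(1+\epsilon)\Lambda},\qquad g_t(D^*)\ge g_t(D)-\frac{\|G\|_F^2}{(1-\epsilon)\lambda}.$$

By (11), $g_t(D^*)\le(1+\epsilon)\beta_th_t(D)\le\rho\beta_tg_t(D)$. Eliminating $\|G\|_F^2$ therefore yields

$$g_t(D^{(t)})\le\left(1-\frac{1-\rho\beta_t}{\rho\bar\kappa_t}\right)g_t(D).$$

The factor in parentheses is nonnegative. By (11) and (3), we also have $(1-\epsilon)h_t\le g_t(D^{(t)})$ and $g_t(D)\le\gamma(1+\epsilon)h_{t-1}$. Hence

$$h_t\le\gamma\left(\rho-\frac{1-\rho\beta_t}{\bar\kappa_t}\right)h_{t-1}=\gamma\left[q_t+(\rho-1)\left(1+\frac{\beta_t}{\bar\kappa_t}\right)\right]h_{t-1}.$$

This is (9). ∎

### C. A non-asymptotic bound for $\epsilon$

**Lemma 3.** *For fixed $X$ and $A$, property (11) fails with probability at most $v(p+1)\tau(A)/\epsilon^2$.*

*Proof:* Let $W=(AA^T)^{-1/2}A$, with columns $w_j$. Since $WW^T=I_p$ and $RW^T=0$, the map

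$$\theta=(c,\mathrm{vec}\,C)\ \longmapsto\ E=c\,\frac{R}{\|R\|_F}+CW$$

is an isometry from $\mathbb R^{np+1}$ onto $V(A)$. (If $R=0$, omit the coordinate $c$ and the terms involving $R$ throughout.) Column $j$ of $E$ is $U_j\theta$, where

$$U_j=\left[\frac{r_j}{\|R\|_F},\ \ w_j^T\otimes I_n\right],\qquad U_jU_j^T=\frac{r_jr_j^T}{\|R\|_F^2}+\|w_j\|_2^2I_n.$$

In particular, $\|U_j\|_2^2=\tau_j$. Moreover,

$$\|\Phi(E)\|_F^2-\|E\|_F^2=\theta^TK\theta,\qquad K:=\sum_{j=1}^NU_j^T(\Phi_j^T\Phi_j-I_n)U_j. \tag{12}$$

Thus (11) says that $\|K\|_2\le\epsilon$. The summands of $K$ are independent and have mean zero, so

$$\mathbb E\|K\|_F^2=\sum_j\mathbb E\|U_j^T(\Phi_j^T\Phi_j-I_n)U_j\|_F^2\le v\sum_j\tau_j^2\le v(p+1)\tau(A).$$

Since $\|K\|_2\le\|K\|_F$, Markov's inequality completes the proof. ∎

### D. Exponential tails for Gaussian sampling

Lemmas 2 and 3 already give the decay bound with any fixed probability, which is what "with high probability" means in [1]. This subsection is needed only for (10). We begin with [1, Theorem 7], using the classical calculation for weighted chi-square sums [12, Lemma 1].

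**Theorem 4.** *For a fixed nonzero $E=[e_1,\dots,e_N]$, let*

$$\Gamma_2=\frac{m\|E\|_F^4}{\sum_j\|e_j\|_2^4},\qquad\Gamma_\infty=\frac{m\|E\|_F^2}{\max_j\|e_j\|_2^2}.$$

*Under Gaussian sampling, for every $\epsilon>0$,*

$$\Pr\left\{\left|\frac{\|\Phi(E)\|_F^2}{\|E\|_F^2}-1\right|>\epsilon\right\}\le2\exp\left[-\frac\epsilon8\min(\epsilon\Gamma_2,\Gamma_\infty)\right]. \tag{13}$$

*Proof:* The entries of $\Phi(E)$ are independent centered Gaussians, with variance $\|e_j\|_2^2/m$ in column $j$. The expression inside the absolute value is therefore $S=\sum_ka_k(\xi_k^2-1)$, with independent standard normals $\xi_k$ and weights $a_k\ge0$ satisfying $\sum_ka_k^2=1/\Gamma_2$ and $\max_ka_k=1/\Gamma_\infty$. For $|u|\le1/4$,

$$\log\mathbb E\,e^{u(\xi_k^2-1)}=-u-\tfrac12\log(1-2u)=\sum_{l\ge2}\frac{(2u)^l}{2l}\le2u^2.$$

Take $s=\frac14\min(\epsilon\Gamma_2,\Gamma_\infty)$, so that $sa_k\le1/4$ for all $k$. For either sign, Markov's inequality gives

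$$\Pr\{\pm S>\epsilon\}\le e^{-s\epsilon+2s^2/\Gamma_2}\le e^{-s\epsilon/2}.\qquad∎$$

Since $\pi/8<1$, the choice $E=X-DA_t$ gives [1, Theorem 7] with $c=1/8$. The standard covering argument [13, Sec. 5.2] makes this estimate uniform.

**Lemma 5.** *For fixed $X$ and $A$ and Gaussian sampling, property (11) fails with probability at most $2\cdot9^{np+1}\exp(-m\epsilon^2/(32\tau(A)))$.*

*Proof:* Choose a maximal $1/4$-separated set $\mathcal S$ of unit vectors $\theta$ in (12). The open balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so $|\mathcal S|\le9^{np+1}$. Every unit vector $\theta$ is within $1/4$ of some $\theta'\in\mathcal S$, and

$$|\theta^TK\theta-\theta'^TK\theta'|=|(\theta-\theta')^TK(\theta+\theta')|\le\tfrac12\|K\|_2.$$

Hence $\|K\|_2\le2\max_{\theta\in\mathcal S}|\theta^TK\theta|$. For each unit $\theta$ we have $\|U_j\theta\|_2^2\le\tau(A)$, so the corresponding $E$ has $\Gamma_2\ge\Gamma_\infty\ge m/\tau(A)$. Apply (13) with $\epsilon/2$ and sum over $\mathcal S$. ∎

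### E. Assembling the bounds

*Proof of Theorem 1:* Apply Lemma 3, or Lemma 5 for (10), to $A_{t-1}$ and to $A_t$. With probability at least $1-2P(\epsilon)$, both embeddings hold. This event does not involve the dictionary, and on it Lemma 2 gives (9). ∎

For a prescribed failure probability $\delta$, take

$$\epsilon=\sqrt{2v(p+1)\tau/\delta}.$$

Both sampling schemes have $v\le n(n+1)/m$. By (7), the penalty in (9) is then $O((mN)^{-1/2})$ for fixed $n$, $p$ and $\delta$. If instead $\epsilon$ is fixed, (10) makes the failure probability exponentially small in $mN$.

For $T$ iterations, fix $A_0,\dots,A_T$ and let $\tau=\max_t\tau(A_t)$. All the embeddings hold with probability at least $1-(T+1)P(\epsilon)$. On that event, every sequence of dictionaries satisfying (3) and (4) obeys

$$h_T\le h_0\prod_{t=1}^T\gamma\left(q_t+\frac{4\epsilon}{1-\epsilon}\right).$$

This compares the final error with the off-the-shelf error $h_0$. Under the convention $A_0=A_1$ of [1], no coding step separates $h_0$ from $h_1$, so the first factor is taken with $\gamma=1$.

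## IV. Examples and Discussion

This section is not used in the proof. It shows why two stronger readings of [1] are unavailable.

### A. Coefficients fitted to the same measurements

Independence of the coefficients and the measurements enters [1] in its use of [3] and in the identity $\mathbb EH_t=\bar H_t$. It holds when the coefficients come from separate measurements. It generally fails when (2) uses the same $\Phi_j$, and then the conclusion can fail too.

Take Gaussian sampling with

$$n=p=2,\qquad m=1,\qquad D^{(0)}=I_2,\qquad x_j=2^{-1/2}(1,(-1)^j)^T.$$

Write $\Phi_j=(\phi_{j1},\phi_{j2})$. Let $i=i(j)$ index its entry of larger magnitude, and let $i'$ be the other index. With $u_i$ the $i$th coordinate vector, set

$$\zeta_j=\frac{x_{ji'}\phi_{ji'}}{x_{ji}\phi_{ji}}\in(-1,1),\qquad z_j=\frac{y_j}{\phi_{ji}}u_i=x_{ji}(1+\zeta_j)u_i.$$

For $0\le s<1$, the vector of least $\ell_1$ norm with measured residual at most $s|y_j|$ is $(1-s)z_j$.

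The pairs $(i(j),\zeta_j)$ are i.i.d. The index is uniform and independent of $\zeta_j$, and $\zeta_j$ is symmetric. Put $\omega=1+\mathbb E\zeta_j^2\in(1,2)$ and $Z=[z_1,\dots,z_N]$. By the law of large numbers, almost surely

$$ZZ^T/N\to\omega I_2/4,\qquad XZ^T/N\to I_2/4.$$

Consequently,

$$\frac{\|X-cZ\|_F^2}{N}\to f(c):=1-c+\frac{\omega c^2}2,\qquad\min_D\frac{\|X-DZ\|_F^2}{N}\to f(1/\omega)>0.$$

Fix $\gamma\in(0,1)$ and $0<s\le1-1/\omega$, and start from the off-the-shelf recovery $A_0=(1-s)Z$. Step (2) returns $A_1=(1-\gamma s)Z$. Then $\bar\kappa_1\to1$ and $q_1\to q:=f(1/\omega)/f(1-\gamma s)$. Since $f$ increases on $[1/\omega,1]$, *every* choice of $D^{(1)}$ satisfies

$$\liminf_{N\to\infty}\frac{h_1}{h_0}\ge\frac{f(1/\omega)}{f(1-s)}\ge q>\gamma q.$$

Thus the penalty does not tend to zero.

Yet $A_0$ and $A_1$ meet the three conditions listed in Section II-C. Their columns have squared norm at most $2$, and $\lambda_{\min}(\bar H)$ has a positive limit. The least-squares fit is $(\omega^{-1}I_2+o(1))Z$, and $\|x_j-cz_j\|_2^2\in[1/2,1]$ for $c\in[0,1]$. Hence $\eta\ge1/2-o(1)$.

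The concentration bound [1, Theorem 7] fails for these coefficients as well. Indeed, $g_1(I_2)/N\to\gamma^2s^2<1/4$, while $h_1(I_2)/N\ge1/2$ and $\Gamma_2\ge\Gamma_\infty\ge N/2$.

### B. Dependence on the dimensions

The constant in [1, Eq. (45)] uses the estimate $\lambda_{\max}(\Phi_j^T\Phi_j)\le1+O(m^{-1/2})$ of [1, Eq. (41)]. This eigenvalue is at least $\|\Phi_j\|_F^2/m$, which concentrates around $n/m$. The discrepancy matters even for fixed coefficients.

Take Gaussian sampling with $m$ fixed, and let $p=n$, $k=\lceil\sqrt n\rceil$ and $N=pk$. Let $A_0=A_1$ contain each column $\sqrt n\,u_i$ exactly $k$ times. Put $X=D^*A_1$ and $\gamma=1$, and fix $D^{(0)}\ne D^*$. Then $q_1=0$ and $h_1(D)=nk\|D-D^*\|_F^2$.

Each column of the gradient lies in the span of $mk$ Gaussian rows. Such a span captures, in expectation, at most a fraction $mk/n$ of the squared length of the corresponding column of $D^*-D^{(0)}$. By Markov's inequality, $h_1/h_0\ge1-o(1)$ in probability as $n\to\infty$, for any step size. However, $\lambda_{\min}(\bar H)=2/p$, so [1, Eq. (45)] gives $\delta_N=O(\sqrt{\log n/k})\to0$.

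An additional polynomial factor in the dimension is therefore necessary. We do not claim that the factors in (8) and (10) are optimal.

## V. Conclusion

For fixed coefficients, the error decay bound of [1] follows from norm preservation on one subspace, and a second moment suffices to establish that property. The argument gives a penalty of order $(mN)^{-1/2}$ for both Gaussian and pixel sampling. A guarantee for coefficients fitted to the same measurements would require further assumptions on the image or on the coding step.
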